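# The number of facets of Gomory's master corner polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the master corner polyhedron of the $k$-row group problem with denominator $q$ has between $2^{n-o(n)}$ and $6^{n/2}$ nontrivial facets, where $n=q^k$. As the number of rows grows, there are $2^{(1+o(1))n}$ facets, and almost all of them have merit index $o(1)$.

**AMS Subject Classification:** 90C10; 52B05; 11B30

## 1. Introduction

How many inequalities are needed to describe the integer points of a simplicial cone? If $A$ is a nonsingular integer matrix of order $m$, the cone $\{x: Ax\le b\}$ has $m$ facets. For integral $b$ and $|\det A|=1$, these also describe its integer hull.

For larger determinants new facets appear. Gomory [9] showed that they all come from one polyhedron attached to the group $\mathbb Z^m/A\mathbb Z^m$. Let $G$ be an abelian group of order $n$, and let $f\in G\setminus\{0\}$. The *master corner polyhedron* is the convex hull of the functions $y\colon G\to\mathbb Z_+$ with
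$$\sum_{x\in G}y(x)\,x=f. \tag{1}$$
A function $\pi\colon G\to\mathbb R_+$ is *valid* if $\sum_x\pi(x)y(x)\ge1$ for all these $y$. Every valid function lies above a *minimal* one. By [9], the minimal valid functions form the polytope $M(G,f)$ given by
$$\pi(0)=0,\qquad \pi(x)+\pi(f-x)=1,\qquad \pi(x)+\pi(y)\ge\pi(x+y)\qquad(x,y\in G). \tag{2}$$
Its vertices correspond to the facets of the master polyhedron other than the nonnegativity constraints. We call these vertices *facets* and denote their number by $N(G,f)$.

Much of the work on cut-generating functions consists of finding such facets and their analogues in the infinite model of Gomory and Johnson [10]. Hong, Köppe and Zhou [16] describe software that tests candidates automatically, together with a compendium of the known extreme functions. In the present paper we ask how large a complete compendium would be, and what its typical entry looks like.

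Gomory [9] listed the facets for groups of order at most 11. Gomory and Johnson [10] constructed a family that grows exponentially with the order, and Köppe and Zhou [17] carried out enumerations for larger cyclic groups. The vertices and edges of corner polyhedra are studied in [19] and [6]. The only general upper bounds on $N(G,f)$ that we know of have the form $n^{O(n)}$ and use just the number of constraints in (2).

We concentrate on the $k$-row problem with denominator $q\ge2$, whose group is $\frac1q\mathbb Z^k/\mathbb Z^k\cong(\mathbb Z/q\mathbb Z)^k$. Throughout, the constants in $O(\cdot)$ are absolute.

**Theorem 1.1.** *Let $G=(\mathbb Z/q\mathbb Z)^k$, $n=q^k$ and $f\ne0$. Then*
$$2^{\,n-O(n^{39/40})}\ \le\ N(G,f)\ \le\ \min\bigl\{\,6^{n/2},\ 2^{(1+O(0.98^k))n}\,\bigr\}.$$
*In particular, $N(G,f)=2^{(1+o(1))n}$ as $k\to\infty$, uniformly in $q$ and $f$.*

For fixed $k$, including the 1-row case, we do not determine the growth rate exactly. The theorem places it between $2$ and $\sqrt6<2.45$. We do show, for every $k$, that the growth rate of the facets with denominator at most $V$ tends to $2$ as $V\to\infty$. The *denominator* of $\pi$ is the least positive integer whose product with $\pi$ is integer-valued.

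Our upper bounds come from measuring normal cones. These cones are sampled in the shooting experiment of Gomory, Johnson and Evans [12], and Bonifas et al. [4] used volumes of normal cones to bound diameters. The closest precedent for the bound $6^{n/2}$ is the count of the faces of the triangle-inequality cone by Graham, Yao and Yao [13]. To pass from $\sqrt6$ to $2$, we show that a facet is determined almost entirely by additivity relations that meet a small set of group elements. This step uses the polynomial method of Croot–Lev–Pach [5] and Ellenberg–Gijswijt [7], in the form given by Blasiak et al. [3].

For the lower bound we let the group elements play a knockout tournament, and we record the results of the matches in the values of a facet. These values are dual solutions for a greedy transportation rule in the sense of Hoffman [15]. Compare also the count of vertices of dual transportation polyhedra in [2].

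Section 2 fixes the notation. In Section 3 we prove the bound $6^{n/2}$ for all finite abelian groups, and in Section 4 we refine it. Section 5 contains the construction, which completes the proof of Theorem 1.1. In Section 6 we describe the additivity relations of a typical facet. We end with consequences for integer hulls, for enumeration, and for the infinite model (Section 7).

## 2. Additive triples and the polytope of minimal functions

A *triple* is an element $(x,y,z)\in G^3$ with $x+y+z=f$. Given the symmetry condition in (2), subadditivity is equivalent to
$$\pi(x)+\pi(y)+\pi(z)\ge1\qquad\text{for all triples }(x,y,z). \tag{3}$$
Nonnegativity is implied, since $n\pi(x)\ge\pi(nx)=0$. A triple is *additive* for $\pi$ if equality holds in (3). The *degree* of $x$ is the number of additive triples with first entry $x$.

A *coordinate* is a two-element set $\{x,f-x\}$ other than $\{0,f\}$. We choose one element $x$ in each coordinate and use $\pi(x)$ as a variable. At elements that lie in no coordinate, the value of $\pi$ is prescribed to be $0$, $1$ or $\frac12$.

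In this way $M(G,f)$ becomes a polytope in $\mathbb R^d$ with $d\le n/2$. Each inequality (3) has a normal vector $a\in\mathbb Z^d$ with $\|a\|_1\le3$, which we call its *row*. A *basis* of a facet is a set of $d$ linearly independent rows of additive triples. For a set $X$ of coordinates, the *length of $a$ outside $X$* is $\sum_{i\notin X}|a_i|$.

**Example 2.1.** Let $G=\mathbb Z/5\mathbb Z$ and $f=4$. The only coordinate is $\{1,3\}$, and $\pi(2)=\frac12$. The triples $(1,1,2)$ and $(3,3,3)$ give $\frac14\le\pi(1)\le\frac23$. There are two facets, and the one with $\pi(1)=\frac14$ is the Gomory mixed-integer cut [8].

## 3. Counting vertices by their normal cones

**Theorem 3.1.** *For every abelian group $G$ of order $n$ and every $f\neq0$, we have $N(G,f)\le6^{n/2}$.*

We derive this from a weighted inequality. For $\lambda\in\mathbb R_{>0}^d$, write $\|a\|_\lambda=\sum_i\lambda_i|a_i|$.

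**Lemma 3.2.** *Let a polyhedron in $\mathbb R^d$ be defined by inequalities $\langle a,v\rangle\ge b$ with $a\in\mathbb Z^d$. For each vertex $v$, choose a set $\mathcal B_v$ of $d$ linearly independent normals of inequalities that are tight at $v$. Then*
$$\sum_v\ \prod_{a\in\mathcal B_v}\frac1{\|a\|_\lambda}\ \le\ \prod_{i=1}^d\frac2{\lambda_i}.$$

*Proof.* Let $K_v$ be the open cone spanned by $\mathcal B_v$. Every objective in $K_v$ has $v$ as its unique minimizer, so these cones are disjoint. Substitute $c=\sum_{a\in\mathcal B_v}t_aa$. The triangle inequality gives
$$\int_{K_v}e^{-\|c\|_\lambda}\,dc\ \ge\ |\det\mathcal B_v|\prod_{a\in\mathcal B_v}\int_0^\infty e^{-t\|a\|_\lambda}\,dt\ \ge\ \prod_{a\in\mathcal B_v}\frac1{\|a\|_\lambda}.$$
The integral of $e^{-\|c\|_\lambda}$ over $\mathbb R^d$ is $\prod_i 2/\lambda_i$. ∎

*Proof of Theorem 3.1.* With $\lambda=(1,\dots,1)$, Lemma 3.2 gives $3^{-d}N(G,f)\le2^d$. ∎

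Choosing small weights on a few coordinates lets us disregard these coordinates at little cost.

**Corollary 3.3.** *Let $0<\varepsilon\le\frac12$ and $b,b'\ge0$. Consider the facets that admit a set $X$ of at most $\varepsilon n$ coordinates and a basis with at least $b$ rows of length at most $1$ outside $X$ and at most $b'$ rows of length $3$ outside $X$. Their number is at most*
$$2^{\,n-b}\,(3/2)^{b'}\,2^{O(n\varepsilon\log(1/\varepsilon))}.$$

*Proof.* There are at most $(e/\varepsilon)^{\varepsilon n}$ choices of $X$. Fix one, and put $\lambda_i=\varepsilon$ on $X$ and $\lambda_i=1$ elsewhere. A row of length $\ell$ outside $X$ satisfies $\|a\|_\lambda\le(1+3\varepsilon)\max\{\ell,1\}$. By Lemma 3.2, at most
$$2^d\varepsilon^{-\varepsilon n}\cdot(1+3\varepsilon)^d\,2^{d-b}(3/2)^{b'}$$
of the facets belong to this $X$. Finally, $4^d\le2^n$. ∎

## 4. The upper bound for many rows and for bounded denominators

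From now until the end of Section 6, $G=(\mathbb Z/q\mathbb Z)^k$. Let $N_V(G,f)$ be the number of facets with denominator at most $V$.

**Theorem 4.1.** *We have $N(G,f)\le2^{(1+O(0.98^k))n}$. For fixed $V$, we also have $N_V(G,f)\le2^{(1+o(1))n}$ as $n\to\infty$, whatever the value of $k$.*

Before proving Theorem 4.1, we recall two results from additive combinatorics. A *tricolored sum-free set* in an abelian group is a family $(x_i,y_i,z_i)$ such that $x_i+y_j+z_l=0$ if and only if $i=j=l$. By translating the $z_i$, one may replace $0$ by any other element.

**Theorem 4.2.** *Let $H$ be a finite abelian group, and put $\theta=0.945$.*

1. (Blasiak et al. [3, Section 4].) *If $H$ has a direct summand $(\mathbb Z/r\mathbb Z)^m$ with $r>1$ a prime power, then every tricolored sum-free set in $H$ has size at most $3\theta^m|H|$.*
2. (Green [14].) *Every tricolored sum-free set in $H$ has size $o(|H|)$, uniformly as $|H|\to\infty$.*

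The bound in [3] is $3J(r)^m|H|$, where $J$ is decreasing and $J(2)=3/2^{5/3}<\theta$. The second statement is a standard consequence of the arithmetic removal lemma of [14].

Call a family of additive triples $(x_i,y_i,z_i)$ *isolated* if $(x_i,y_j,z_l)$ is an additive triple only when $i=j=l$. Let $\beta(\pi)$ be the largest size of an isolated family. The first part of the next lemma uses the tensor power argument for border sum-free sets from [3].

**Lemma 4.3.** *Every $\pi\in M(G,f)$ satisfies $\beta(\pi)\le\theta^kn$. For fixed $V$, we have $\beta(\pi)=o(n)$ uniformly over all $\pi$ with denominator at most $V$.*

*Proof.* Take an isolated family of size $m$, and let $L$ be a multiple of $m$. Consider the words $I\in\{1,\dots,m\}^L$ in which every letter occurs $L/m$ times. There are $m^{L-o(L)}$ of them. Each word defines elements $x_I,y_I,z_I\in G^L$, letter by letter.

Suppose that $x_I+y_J+z_K=(f,\dots,f)$. Each of the $L$ positions then carries a triple. The sum of $\pi$ over all $3L$ entries is exactly $L$, because every $x_i$, $y_i$ and $z_i$ is used $L/m$ times. By (3), all $L$ triples are additive, so $I=J=K$.

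We have obtained a tricolored sum-free set in $G^L$. This group has a direct summand $(\mathbb Z/r\mathbb Z)^{kL}$ for some prime power $r$. Hence $m^{L-o(L)}\le3\theta^{kL}n^L$, and letting $L\to\infty$ proves the first claim.

For the second claim, split an isolated family into at most $(V+1)^2$ classes according to $(\pi(x_i),\pi(y_i))$. Within one class, every $(x_i,y_j,z_l)$ with sum $f$ is additive. Each class is therefore a tricolored sum-free set in $G$, and has size $o(n)$. ∎

**Lemma 4.4.** *Let $\pi$ be a facet and $R\ge1$. Let $r$ be the number of coordinates that contain an element of degree greater than $R$.*

1. *There are a set $X$ of at most $3R^{-1/3}n$ coordinates and a basis with at least $r-|X|$ rows of length $1$ outside $X$.*
2. *If we allow $|X|\le3R^{-1/3}n+9\sqrt R\,\beta(\pi)$, we can require in addition that at most $|X|$ rows of the basis have length $3$ outside $X$.*

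*Proof.* Call an element *rich* if its degree exceeds $R$, and *poor* otherwise.

Select each element of $G$ independently with probability $\rho=R^{-1/3}$. For a rich $x$, the additive triples $(x,y,z)$ give more than $R/2$ disjoint sets $\{y,z\}$. The probability that none of them is entirely selected is at most $e^{-\rho^2R/2}\le2\rho$. Add to the selection all rich $x$ for which this happens. The expected size of the result is at most $3\rho n$. Thus there is a set $X_1\subseteq G$ with $|X_1|\le3\rho n$ such that every rich $x\notin X_1$ lies in an additive triple $(x,y,z)$ with $y,z\in X_1$.

Let $X$ be any set of coordinates that includes those meeting $X_1$. For each coordinate $i\notin X$ that contains a rich element, we obtain a row that equals $\pm e_i$ outside $X$. These *unit rows* are linearly independent and extend to a basis. This proves part 1.

For part 2, take a maximal family of pairwise disjoint additive triples $(x_i,y_i,z_i)$, $1\le i\le m$, with every $x_i$ poor. Its union $X_2$ meets every additive triple that has a poor entry.

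To bound $m$, suppose that $(x_i,y_j,z_l)$ is an additive triple and the indices are not all equal. Two entries of a triple determine the third, so $i,j,l$ are distinct. There are at most $mR$ such index triples. Keep each index independently with probability $p=(2R)^{-1/2}$, and then delete one index from each such index triple that was kept entirely. What remains is isolated, and its expected size is at least $mp-mRp^3=mp/2$. Hence $m\le3\sqrt R\,\beta(\pi)$ and $|X_2|\le9\sqrt R\,\beta(\pi)$.

Now let $X$ consist of the coordinates meeting $X_1\cup X_2$. An additive triple whose row has length $3$ outside $X$ avoids $X_2$, so all its entries are rich. Its row therefore lies in the span of the unit rows and the vectors $e_i$, $i\in X$. Since the rows of all additive triples span $\mathbb R^d$, those of length at most $2$ outside $X$ have rank at least $d-|X|$. Extend the unit rows first by as many of these as possible, and then to a basis. ∎

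*Proof of Theorem 4.1.* Suppose that all facets under consideration satisfy $\beta(\pi)\le\sigma n$, where $\varepsilon=12\sigma^{2/5}\le\frac12$. Lemma 4.4(2) with $R=\sigma^{-6/5}$ gives $|X|\le\varepsilon n$. By Corollary 3.3 with $b=0$ and $b'=\varepsilon n$, there are at most
$$2^{(1+O(\varepsilon\log(1/\varepsilon)))n}$$
such facets.

By Lemma 4.3 we may take $\sigma=\theta^k$ when $k$ is large, and $\theta^{2/5}<0.978$. The finitely many remaining values of $k$ are covered by Theorem 3.1. For denominators at most $V$, we may take $\sigma=o(1)$. ∎

## 5. Facets from knockout tournaments

**Theorem 5.1.** *Let $n$ exceed a suitable absolute constant, and let $D$ be an integer with $16\le D\le n^{1/20}$. Then there are at least $2^{\,n-O(n/\sqrt D)}$ facets with denominator at most $6\cdot2^D$.*

We write $\pi=\frac13+u$, so that (3) becomes $u(x)+u(y)+u(z)\ge0$. An element $s$ with $u(s)=-c$ imposes the constraints $u(x)+u(f-s-x)\ge c$. Each of $D$ such elements will define one round of a tournament, and the element $0$ will define one more. We first set up additivity relations that force the values at these elements.

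### 5.1 Parameters and chains

Put $j=1$ if $q\ge3$ and $j=2$ if $q=2$. Define $c_0,\dots,c_{D+1}$ by
$$c_0=\tfrac13,\qquad c_{D+1}=0,\qquad c_t=c_{t+1}+c_{t+j}\quad(0\le t<D). \tag{4}$$
This system has a unique solution. For $t\le D$, the ratios $c_t/c_D$ are powers of two if $q\geq3$ and Fibonacci numbers if $q=2$. In both cases they are positive integers not exceeding $2^D$. The sequence is nonincreasing, and $c_t>c_{t+1}$ for $t\le D-2$.

Choose *parameters* $s_1,\dots,s_D\in G$ and put $s_0=0$. Define the involutions
$$r_t(x)=f-s_t-x\qquad(0\le t\le D).$$
For each $0\le t<D$, choose $w_t\in G$ and form the *chain*
$$w_t^0=w_t,\qquad w_t^1=r_{t+1}(w_t^0),\qquad w_t^2=r_t(w_t^1),\qquad w_t^3=r_{t+j}(w_t^2).$$
The last element is omitted if $t+j>D$. Two consecutive elements form a *link*, whose *label* is the index of the involution joining them. Let $C$ be the set of all chain elements. We prescribe
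$$u(s_t)=-c_t,\qquad u(w_t^0)=u(w_t^3)=0,\qquad u(w_t^1)=c_{t+1},\qquad u(w_t^2)=c_{t+j}. \tag{5}$$
By (4), every link $\{x,y\}$ with label $i$ satisfies $u(x)+u(y)=c_i$.

**Lemma 5.2.** *If the parameters and the $w_t$ are independent and uniform in $G$, then the following hold with probability $1-O(n^{-1/20})$.*

- (G1) *No sum of at most five parameters equals $f$, and no chain element plus a sum of at most three parameters equals $f$. Repetitions are allowed.*
- (G2) *The elements $s_0,\dots,s_D$ and all chain elements are distinct.*
- (G3) *If $x,y\in C$ and $y=r_i(x)$, then $\{x,y\}$ is a link with label $i$.*

*Proof.* We have to exclude $O(D^5)=O(n^{1/4})$ linear equations in the random elements. Call an equation *unlikely* if some random element has a coefficient $a$ with $|a|\le5$ and $q\nmid a$. Such an equation holds with probability at most $(\gcd(a,q)/q)^k\le n^{-3/10}$, because $q/\gcd(a,q)\ge\max\{2,q/5\}\ge q^{3/10}$. It suffices to show that each equation is unlikely, impossible, or already excluded.

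For (G1), a sum of parameters either gives an unlikely equation or is identically $0\ne f$. A chain element contains its $w_t$ with coefficient $\pm1$.

The equations $s_i=s_{i'}$ with $i\neq i'$ are unlikely. So are all equations in (G2) and (G3) that involve only one chain element, or elements of two different chains. It remains to consider $x,y$ in the same chain, which is
$$w_t,\qquad f-s_{t+1}-w_t,\qquad w_t+s_{t+1}-s_t,\qquad f-s_{t+j}-s_{t+1}+s_t-w_t.$$

Suppose that their positions have equal parity. An equation $x=y$ for different positions says that two of the $s_i$ agree. The equation $y=r_i(x)$ has coefficient $\pm2$ on $w_t$. It is unlikely for $q\ge3$ and contradicts (G1) for $q=2$.

Suppose that their positions have opposite parity. Then $x=y$ is unlikely for $q\ge3$ and contradicts (G1) for $q=2$. If $\{x,y\}$ is a link, then $y=r_i(x)$ forces $i$ to be its label. For the pair $w_t^0,w_t^3$, the equation reads $s_i+s_t=s_{t+1}+s_{t+j}$, which is unlikely for both values of $j$. ∎

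### 5.2 Tournaments

A *tournament* on a set of *players* $B\subseteq G$ has rounds $t=0,\dots,D$. In round $t$, every pair $\{x,r_t(x)\}$ of distinct players who are both still alive plays a match, and the loser is eliminated. An *outcome* specifies the results of all matches. In a *random outcome*, the matches are decided by independent fair coins.

Let $a_t$ be the number of players alive at the start of round $t$. Put
$$T=\lfloor\sqrt D\rfloor,\qquad Y=a_T+T\,a_{D-1}.$$

**Lemma 5.3.** *The parameters and chains can be chosen so that (G1)–(G3) hold and, for every $B\subseteq G$, a random outcome on $B$ satisfies*
$$\mathbb E\,Y\le O(n/\sqrt D)+(T+1)\,|G\setminus B|.$$

*Proof.* First let $B=G$, and choose the parameters at random as well. For $t\ge1$, the set of players alive at the start of round $t$ is independent of $s_t$. Any two of them meet with probability $1/n$, so
$$\mathbb E\,a_{t+1}=\mathbb E\,a_t-\frac1n\,\mathbb E\binom{a_t}{2}.$$
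For $\alpha_t=\mathbb E\,a_t-1$, convexity gives $\alpha_{t+1}\le\alpha_t-\alpha_t^2/(2n)$. Thus $1/\alpha_t$ increases by at least $1/(2n)$ in each step, and $\alpha_t\le2n/t$. It follows that $\mathbb E\,Y=O(n/\sqrt D)$. By Markov's inequality and Lemma 5.2, we can fix a choice that satisfies (G1)–(G3) and for which this bound holds over the coins alone.

Now couple the tournaments on $G$ and on $B$ by using the same coin for each round and pair. We claim that the expected size of the symmetric difference of the two sets of living players never increases. Within one pair, this size can change only if exactly one tournament has both players alive. If the other tournament has neither, the size drops from $2$ to $1$. If it has one, the size goes from $1$ to $0$ or $2$ with equal probability. This proves the claim, so each $\mathbb E\,a_t$ changes by at most $|G\setminus B|$. ∎

We fix such a choice for the rest of the section.

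### 5.3 Anchors

We need a small set on which the value $u=0$ is forced, and which can force this value elsewhere. Let $E$ consist of

- the elements $s_0,\dots,s_D$;
- the sets $C$ and $r_t(C)$ for $0\le t\le D$;
- the elements $f-\sigma$, where $\sigma$ is a sum of at most three parameters;
- the fixed points of $r_0,\dots,r_D$.

Each $r_t$ has at most $\sqrt n$ fixed points if $q\ge3$, and none if $q=2$, by (G1). Hence $|E|=O(D^3+D\sqrt n)=O(n^{11/20})$.

**Lemma 5.4.** *There is a set $Z\subseteq G\setminus E$ with $|Z|\le2n^{4/5}$ and the following properties.*

- (Z1) *$Z\cap r_t(Z)=\emptyset$ for $0\le t\le D$.*
- (Z2) *Every $x\notin\{s_0,\dots,s_D\}$ lies in a triple $(x,z,z')$ with $z,z'\in Z$.*
- (Z3) *If $v\colon Z\to\mathbb R$ satisfies $v(x)+v(y)+v(z)=0$ for all triples in $Z^3$, then $v=0$.*

*Proof.* Let $Z'$ contain each element of $G$ independently with probability $\rho=n^{-1/5}$, and put
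$$Z=\{z\in Z'\setminus E: r_t(z)\notin Z'\text{ for all }t\}.$$
Then (Z1) holds, and the bound on $|Z|$ holds with probability $1-o(1)$.

Every $z\notin E$ lies in $Z$ with the same probability $\rho(1-\rho)^{D+1}$. For a nontrivial character $\chi$ of $G$, the sum $\sum_{z\in Z}\chi(z)$ therefore has expectation of modulus at most $|E|$.

Let $\nu(x)$ count the triples $(x,z,z')$ with $z,z'\in Z$. Suppose that $x\notin\{s_0,\dots,s_D\}$ and that $(x,z,z')$ is a triple with $z,z'\notin E$. Then $z'\ne r_t(z)$ for all $t$, so $z,z'\in Z$ with probability at least $\rho^2(1-\rho)^{2D+2}$. Thus $\mathbb E\,\nu(x)\ge(1-o(1))n^{3/5}$.

Changing one membership in $Z'$ changes at most $D+2$ memberships in $Z$. By the bounded differences inequality [18], with probability $1-o(1)$ all character sums and all $\nu(x)$ are within $O(D\sqrt{n\log n})=o(n^{3/5})$ of their expectations. This gives (Z2).

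For (Z3), extend $v$ by zero to $G$. Summing over the triples in $Z^3$, we get
$$\sum\bigl(v(x)+v(y)+v(z)\bigr)^2=3\sum_x\nu(x)v(x)^2+6\sum_{x,y}v(x)v(y)1_Z(f-x-y).$$
Expand $1_Z$ in characters. The trivial character contributes a nonnegative amount to the last sum. By Parseval's identity, the others contribute $o(n^{3/5})\sum_xv(x)^2$ in absolute value. The right-hand side is therefore positive unless $v=0$. ∎

### 5.4 The face of an outcome

We take as players
$$B=G\setminus\Bigl(E\cup Z\cup\bigcup_{t=0}^Dr_t(Z)\Bigr),\qquad\text{so that}\quad |G\setminus B|=O(Dn^{4/5}).$$
Fix an outcome on $B$. We extend (5) by putting $u=0$ on $Z$ and on the players who are never eliminated. Working backwards through the rounds, we then put
$$u(x)=c_t-u(y)\qquad\text{if $x$ loses to $y$ in round $t$.} \tag{6}$$
By backward induction, a player alive at the start of round $t$ has $0\le u\le c_t$. A player eliminated in round $t$ has $u\ge c_t-c_{t+1}$, which is positive if $t\le D-2$.

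**Example 5.5.** Let $q\ge3$. Suppose that $x$ and $y$ win in round $0$, that $x$ beats $y$ in round $2$, and that $x$ is never eliminated. Then $\frac13+u$ takes the values $\frac13,\frac23,\frac5{12},\frac7{12}$ at $x,\ f-x,\ y,\ f-y$.

**Lemma 5.6.** *If $x$ and $y=r_i(x)$ are players, then $u(x)+u(y)\ge c_i$. The inequality is strict if $u(y)>0$ and $x$ is eliminated in a round $t<i$ with $t\le D-2$.*

*Proof.* We use induction on $i$. If $x$ and $y$ meet in round $i$, then equality holds by (6). Otherwise one of them, say $x$, loses to $x'=r_t(x)$ in a round $t<i$. Then $u(x)\ge c_t-c_{t+1}=c_{t+j}$. Both claims follow whenever $u(x)\ge c_i$, so only the case $q=2$, $i=t+1$ remains.

If $x'$ is not eliminated in round $t+1$, then $u(x)\ge c_t-c_{t+2}=c_{t+1}$, and we are done. Otherwise $x'$ loses to $y'=r_{t+1}(x')$. For $q=2$ the involutions commute, so $y'=r_t(y)$. By (6) and the induction hypothesis,
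$$u(x)+u(x')=c_t,\qquad u(x')+u(y')=c_{t+1},\qquad u(y)+u(y')\ge c_t.$$
Hence $u(x)+u(y)\ge2c_t-c_{t+1}\ge c_{t+1}$, and the last inequality is strict for $t\le D-2$. ∎

Let $W=\{s_1,\dots,s_D\}\cup C\cup Z\cup B$. This union is disjoint.

**Lemma 5.7.** *For every outcome there is a facet that agrees with $\frac13+u$ on $W$ and has denominator at most $6\cdot2^D$.*

*Proof.* Put $\pi_0=\frac13+u$ on $W$ and $\pi_0=1$ elsewhere.

*Step 1: $\pi_0$ is valid.* Suppose that a multiset from $W$ has sum $f$ and total weight less than $1$. If $q=2$, we may cancel repeated elements in pairs. Any two parameters in the multiset then weigh at least $\frac23-c_1-c_j=\frac13$ together. Every element of $C\cup Z\cup B$ weighs at least $\frac13$. So the multiset consists of

- at most five parameters; or
- one other element and at most three parameters; or
- two other elements and at most one parameter.

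The first two cases contradict (G1) and the definition of $E$.

In the third case the two elements satisfy $y=r_t(x)$, where $t=0$ if there is no parameter. The total weight is $1+u(x)+u(y)-c_t$. If one of $x,y$ lies in $C$, then so does the other, because $Z\cup B$ avoids $r_t(C)$. They then form a link by (G3), and the weight is $1$. Otherwise, (Z1) and the definition of $B$ show that both are players, and the weight is at least $1$ by Lemma 5.6. This is a contradiction.

*Step 2: the values on $W$ are forced.* Let $F$ be the face of $M(G,f)$ on which the following triples are additive:

- $(s_t,x,y)$ for every link $\{x,y\}$ with label $t$ and every match $\{x,y\}$ of round $t$;
- every triple $(x,z,z')$ with $z,z'\in Z$, $x\in W$ and $u(x)=0$.

After deleting $s_0=0$, each of these has $\pi_0$-weight $1$. Thus every minimal valid function below $\pi_0$ lies in $F$, and $F\ne\emptyset$.

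Let $\frac13+u'\in F$. By (Z3), $u'=0$ on $Z$. By (Z2), $u'(x)=0$ for every $x\in W$ with $u(x)=0$, and this includes both ends of every chain. The links now show that the numbers $-u'(s_t)$ satisfy (4), so they equal $c_t$. Finally, the links and (6) give $u'=u$ on $C\cup B$. Therefore
$$F=\{\pi\in M(G,f):\pi=\pi_0\text{ on }W\}.$$

*Step 3: the denominator.* By (Z2), every $\frac13+u'\in F$ has $u'\ge0$ outside $\{s_0,\dots,s_D\}$. These bounds imply (3) for all triples that contain no $s_t$. So $F$ is described by these bounds, the prescribed values on $W\cup\{0\}$, and the constraints
$$u'(x)+u'(r_t(x))\ge c_t,\qquad\text{with equality for }t=0.$$
All right-hand sides lie in $c_D\mathbb Z$.

At a vertex of $F$, consider the graph of tight constraints in two variables. Each component contains an odd cycle or a variable fixed by a constraint in one variable, since otherwise its values could be shifted alternately up and down. Hence all values of $u'$ lie in $\frac12c_D\mathbb Z$, and so does $\frac13=c_0$. The vertex is a facet whose denominator divides $2/c_D=6c_0/c_D\le6\cdot2^D$. ∎

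It remains to show that few outcomes give the same function $u$.

*Proof of Theorem 5.1.* We have $(T+1)|G\setminus B|=O(D^{3/2}n^{4/5})=O(n/\sqrt D)$. By Lemma 5.3 and Markov's inequality, there is $Y_0=O(n/\sqrt D)$ such that $Y\le Y_0$ with probability at least $\frac12$. Call these outcomes *good*. A good outcome has at least $|B|-Y_0$ matches, so its probability is at most $2^{Y_0-|B|}$. Hence there are at least $2^{|B|-Y_0-1}$ good outcomes.

Say that a player $x$ is *active after round $t$* if $u(x)=0$, or if there is $i>t$ such that $y=r_i(x)$ is a player with $u(y)>0$ and $u(x)+u(y)=c_i$. This notion depends only on $u$. Call a match *readable* if it is played in a round $t<T$ and one of its players is active after round $t$.

The loser of a match in a round $t<T$ has a positive value, and by Lemma 5.6 it is not active after round $t$. So $u$ tells us the winner of every readable match. By replaying the tournament in a fixed order, we can recover the outcome from $u$ and one bit for each unreadable match.

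There are at most $a_T$ matches in the rounds $t\ge T$. Now consider an unreadable match in a round before $T$. Its winner $x$ has $u(x)>0$, so it plays again. Its next opponent $y$ has $u(y)=0$, since $x$ would otherwise be active.

- If this next match is in round $T$ or later, then the given match is the last match of $x$ before round $T$. There are at most $a_T$ such matches.
- Otherwise we use that $y$ is alive at the start of round $D-1$, because $u(y)=0$. The player $y$ and the round in which it meets $x$ determine the given match. There are at most $Ta_{D-1}$ such matches.

A good outcome thus has at most $2Y_0$ unreadable matches, and each $u$ arises from at most $2^{2Y_0+1}$ good outcomes. We obtain at least
$$2^{|B|-3Y_0-2}=2^{\,n-O(n/\sqrt D)}$$
different functions $u$. By Lemma 5.7 they give different facets. ∎

Theorem 1.1 follows from Theorems 3.1 and 4.1, together with Theorem 5.1 for $D=\lfloor n^{1/20}\rfloor$. Taking $D$ fixed instead gives the result for bounded denominators.

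**Corollary 5.8.** *For every $\delta>0$ there is $V_0$ with the following property. For each $V\ge V_0$ and all $n\ge n_0(\delta,V)$,*
$$2^{(1-\delta)n}\le N_V(G,f)\le2^{(1+\delta)n}.$$
*This holds for every $k\ge1$ and every $f\ne0$.*

## 6. Additivity and the merit index of a typical facet

Gomory and Johnson [11] proposed the *merit index*, twice the area of the additivity domain, as a measure of the strength of a minimal function; see also [16, Section 4.3]. For a finite group we define it as $2/n^2$ times the number of additive triples. We show that most facets have little additivity.

**Theorem 6.1.** *Consider any sequence of problems with $n\to\infty$, and let $R\to\infty$ arbitrarily slowly.*

1. *The proportion of facets in which more than $0.37n$ elements have degree greater than $R$ is $2^{-\Omega(n)}$.*
2. *Suppose that $k\to\infty$, and fix $\alpha>0$. The proportion of facets in which at least $\alpha n$ elements have degree greater than $R$ is at most $2^{-(\alpha/2-o(1))n}$.*
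3. *Suppose that $k\to\infty$, and fix $\mu>0$. The proportion of facets with merit index at least $\mu$ is at most $2^{-(\sqrt{\mu/8}-o(1))n}$.*

*Proof.* At most $2+\sqrt n$ elements lie in no coordinate. So any $\alpha n$ elements meet at least $(\alpha/2-o(1))n$ coordinates.

For part 1, apply Lemma 4.4(1) and Corollary 3.3 with $b=(0.185-o(1))n$ and $b'=n/2-b$. For large $n$, the number of facets in question is at most
$$6^{n/2}\,3^{-0.185n}\,2^{o(n)}\le2^{0.9993n}.$$
Now divide by the lower bound of Theorem 1.1.

For part 2, we may decrease $R$ so that $R\le\theta^{-6k/5}$ and still $R\to\infty$. Lemmas 4.3 and 4.4(2) then give $|X|=o(n)$. Corollary 3.3 with $b=(\alpha/2-o(1))n$ and $b'=o(n)$ bounds the number of facets in question by $2^{(1-\alpha/2+o(1))n}$.

For part 3, take $R=\sqrt n$. If $h$ elements have degree greater than $R$, then there are at most $h^2+3Rn$ additive triples. A merit index of at least $\mu$ therefore forces $h\ge(\sqrt{\mu/2}-o(1))n$, and part 2 applies. ∎

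## 7. Integer hulls, enumeration, and the infinite model

We first return to the opening question.

**Corollary 7.1.** *Let $A\in\mathbb Z^{m\times m}$ with $|\det A|=n\ge1$, and let $b\in\mathbb Z^m$. The integer hull of $\{x:Ax\le b\}$ is described by $Ax\le b$ and at most $6^{n/2}$ further inequalities. For every $n$ there are such cones that require $2^{n-o(n)}$ inequalities.*

*Proof.* In the slack variables $b-Ax$, the hull is a corner polyhedron for the group $\mathbb Z^m/A\mathbb Z^m$, with $f$ the class of $b$. If $f=0$, the cone is integral. Otherwise each nontrivial facet is the restriction of a master facet [9, Theorem 13], and Theorem 3.1 applies.

For the lower bound, the master polyhedron of $\mathbb Z/n\mathbb Z$ is itself such a hull, because the integer solutions of (1) form a translate of a lattice of index $n$. ∎

Pivoting methods for vertex enumeration can be very slow on degenerate polytopes. For $M(G,f)$, their running time turns out to be polynomial in the size of the output.

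**Corollary 7.2.** *For $G=(\mathbb Z/q\mathbb Z)^k$, all facets can be listed in time $O(N(G,f)^{1.3})$ and in space polynomial in $n$.*

*Proof.* Lexicographic reverse search [1] uses polynomial space, and polynomial time for each vertex of a polytope obtained by perturbing the right-hand sides. The perturbation does not change the rows, so Lemma 3.2 bounds the number of these vertices by $6^{n/2}<2^{1.293n}$. Now use the lower bound of Theorem 1.1. ∎

Finally, we bound the size of a complete compendium for the 1-row infinite model on a given grid.

**Corollary 7.3.** *Let $f\in\frac1q\mathbb Z\setminus\mathbb Z$. The 1-row Gomory–Johnson model has at most $6^{3q/2}$ piecewise linear extreme functions with breakpoints in $\frac1q\mathbb Z$. At most $6^{q/2}$ of them are continuous.*

*Proof.* Such a function is determined by the $3q$ numbers $\pi(x)$, $\pi(x^+)$ and $\pi(x^-)$ at the grid points. The symmetry condition leaves at most $3q/2$ variables, or at most $q/2$ in the continuous case. The minimality test of [16, Section 5] consists of finitely many linear conditions on these variables, with integer normals of $\ell_1$-norm at most $3$. Every extreme function is a vertex of the resulting polytope. Apply Lemma 3.2 with $\lambda=(1,\dots,1)$. ∎

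We leave open whether $N(\mathbb Z/q\mathbb Z,f)^{1/q}$ converges as $q\to\infty$, and whether its limit superior exceeds $2$. By the proof of Theorem 4.1, any excess must come from facets that have an isolated family of $\Omega(q)$ additive triples.
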